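# A Closed-Form Characterization of the Region of Convergence of Fixed-Point Iterations via the Lyapunov Equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Near a fixed point, many iterative methods consist of a stable linear map and a quadratically bounded residual. Several bounds specify initial errors for which convergence is guaranteed, but for a non-normal Jacobian they disagree by arbitrarily large factors. In this letter, we prove a converse that holds for every stable $n\times n$ Jacobian. The largest radius that can be guaranteed is the reciprocal norm of the solution of one Lyapunov equation, up to a factor depending only on $n$. This factor is $O(\sqrt n)$ for complex iterations and $O(\sqrt n\log 2n)$ for real ones, and the order $\sqrt n$ is necessary in both cases. We also approximate the entire guaranteed region, from inside and outside, by balls of one explicit norm. Finally, on a ball of nearly optimal radius, we bound the number of iterations by a linear term plus an overhead that is independent of non-normality.

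**Keywords:** non-linear difference equations, region of convergence, Lyapunov equation, non-normal matrices, fixed-point iterations

## 1 Introduction

The local analysis of an iterative method usually begins by expanding its update map around a fixed point. The error $\delta^{(k)}\in\mathbb F^n$, where $\mathbb F$ is $\mathbb R$ or $\mathbb C$, then satisfies

$$\delta^{(k+1)}=T\delta^{(k)}+\boldsymbol q(\delta^{(k)}),\qquad \|\boldsymbol q(\delta)\|\le q\|\delta\|^2\quad\text{for all }\delta . \tag{1}$$

Here $q>0$, and the Jacobian $T$ has spectral radius $\rho<1$. We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_F$ for the Euclidean, spectral and Frobenius norms, and $C$ for absolute constants.

Polyak [1] proved that, for each $\sigma\in(\rho,1)$, a small enough initial error decays like a constant times $\sigma^k$. Vu and Raich [2] asked how small the initial error must be and how large the constant is. They compared (1) with the scalar recursion

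$$a_{k+1}=\rho a_k+qa_k^2 ,$$

whose positive solutions tend to zero exactly when $a_0<(1-\rho)/q$. For $T$ diagonalized by a matrix of condition number $\kappa$, they obtained the radius $(1-\rho)/(q\kappa^2)$ and a closed-form iteration count. This radius is exact for symmetric $T$. It vanishes as $T$ approaches a defective matrix.

Other sufficient conditions use norms of matrix powers [3], resolvents [4], or quadratic Lyapunov functions [5]. For a specified non-linearity they can be improved by semidefinite programming [5–7]. Transient growth also serves as a heuristic for the size of the region [8]. Much less is known about necessity. Thresholds have been studied in models of transition to turbulence [9, 10], and matching bounds were recently proved for the heavy-ball method [11]. To our knowledge, no estimate has been shown to have the correct order for every $T$.

This letter studies the best guarantee that the pair $(T,q)$ permits. Let $\mathcal S$ be the set of initial errors for which $\delta^{(k)}\to0$ under *every* residual allowed in (1). Let $R(T)$ be the radius of the largest open ball about the origin contained in $\mathcal S$. Our bounds involve the solution of the Lyapunov equation $P-T^*PT=I$ and its norm,

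$$P=\sum_{k\ge0}(T^k)^*T^k,\qquad p=\|P\|_2\ge1 .$$

We first estimate $R(T)$ and then the shape of $\mathcal S$. Last, we bound the smallest integer $H(\epsilon)$ such that $\|\delta^{(k)}\|\le\epsilon\|\delta^{(0)}\|$ for all $k\ge H(\epsilon)$.

## 2 The Radius of Convergence

The main result shows that the single number $p$ governs the radius.

**Theorem 1.** *For every $T\in\mathbb F^{n\times n}$ with $\rho<1$,*

$$\frac1{2qp}<\frac{1-\sqrt{1-1/p}}{q}\le R(T)\le\frac{\omega_n}{qp},\qquad 
\omega_n=\begin{cases}7\sqrt n,&\mathbb F=\mathbb C,\\ C\sqrt n\log(2n),&\mathbb F=\mathbb R.\end{cases} \tag{2}$$

*Every ball about the origin of radius greater than $\omega_n/(qp)$ contains a point whose orbit tends to infinity under some $C^\infty$ residual allowed in (1).*

*Moreover, the middle inequality in (2) is an equality for normal $T$. For every $n$ and either field, there is a matrix with $R(T)\ge\sqrt n/(11qp)$.*

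Appendix A contains the proof. The lower bound is a discrete form of the classical Lyapunov estimate; compare [5, Proposition 3.1]. The new assertion is the upper bound. In fixed dimension, no analysis based on $T$ and $q$ alone can improve the Lyapunov radius by more than a constant factor.

The proof makes the bootstrapping heuristic of [9, 10] rigorous for an arbitrary matrix. Take $q=1$. A linear orbit of energy $W=\sum_k\|\delta^{(k)}\|^2$ permits residuals of total size $W$. Suitably aligned, they create an orbit of energy about $pW^2/n$, which exceeds $W$ once $W\gg n/p$. The difficulty is that the residuals alter, and may cancel, the orbit that determines their permitted size.

Three examples illustrate the theorem, with $q=1$, $n$ fixed and $\varepsilon\to0$.

1. For a Jordan block of size $n$ with eigenvalue $1-\varepsilon$, we have $R\asymp\varepsilon^{2n-1}$.
2. For $T=\left(\begin{smallmatrix}0&1\\0&\varepsilon\end{smallmatrix}\right)$, we have $R\asymp1$, whereas the radius in [2] is $O(\varepsilon^2)$.
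3. For $T=\left(\begin{smallmatrix}0&1/\varepsilon\\0&0\end{smallmatrix}\right)\oplus(1-\varepsilon^2)$, we have $R\asymp\varepsilon^2$.

The third matrix and the $2\times2$ Jordan block both have $\sup_k\|T^k\|_2\asymp\varepsilon^{-1}$ and $\max_{|z|=1}\|(zI-T)^{-1}\|_2\asymp\varepsilon^{-2}$. Their radii have different orders, so transient growth and the resolvent norm together do not determine the order of $R$.

More generally, suppose $T(\varepsilon)$ is analytic at $\varepsilon=0$ and stable for small $\varepsilon>0$. Since $p\le\operatorname{tr}P\le np$, Theorem 1 gives $R\asymp\varepsilon^m$, where the integer $m\ge0$ is the order of the pole of $\operatorname{tr}P(\varepsilon)$.

The converse also holds in continuous time.

**Corollary 1.** *Let $A$ be Hurwitz and let $A^*P_c+P_cA=-I$. Let $R_c$ be the largest $r$ such that every maximal absolutely continuous solution of $\|\dot\delta-A\delta\|\le q\|\delta\|^2$ with $\|\delta(0)\|<r$ is global and tends to zero. Then*

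$$\frac1{2q\|P_c\|_2}\le R_c\le\frac{2\omega_n}{q\|P_c\|_2}.$$

## 3 Extension to the Entire Region

The region $\mathcal S$ can extend far beyond its largest centered ball. To describe it, define

$$\pi_L=\sum_{j\ge L}\|T^j\|_F^2,\qquad 
N(\delta)=\sup_{t,L\ge0}\Bigl(\pi_L\sum_{k=t}^{t+L}\|T^k\delta\|^2\Bigr)^{1/2}.$$

The norm $N$ depends only on the linear iteration. It weights the energy in a time window by the part of the impulse response that outlasts the window.

**Theorem 2.** *Let $T\in\mathbb F^{n\times n}$ have $\rho<1$. If $qN(\delta)\le n^{-3/2}/400$, then $\delta\in\mathcal S$. Conversely, every $\delta\in\mathcal S$ satisfies*

$$qN(\delta)\le\begin{cases}\sqrt{12n},&\mathbb F=\mathbb C,\\ C\sqrt n\log(2np),&\mathbb F=\mathbb R.\end{cases}$$

We prove this in Appendix B. The theorem locates the boundary of $\mathcal S$ in every direction within a factor $O(n^2)$, with an additional factor $\log(2np)$ in the real case.

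The ellipsoids defined by $P$ do not have this property. For $q=1$ and $T=\left(\begin{smallmatrix}0&1/\varepsilon\\0&0\end{smallmatrix}\right)\oplus(1-\varepsilon)$, the ellipsoid used in the proof of Theorem 1 reaches a distance of order $\varepsilon^{3/2}$ along $e_3$. Since $N(e_3)\asymp1/\varepsilon$, Theorem 2 guarantees a distance of order $\varepsilon$.

## 4 The Number of Iterations

It remains to estimate the constant in Polyak's bound. The zero residual is allowed, so at rate $\sigma$ this constant is at least $\sup_k\sigma^{-k}\|T^k\|_2$. The next theorem matches that value up to a factor depending only on $n$ and $\sigma$.

**Theorem 3.** *Suppose $0<\sigma<1$ and $\|T^k\|_2\le M\sigma^k$ for all $k\ge0$. Put $\Lambda=(9/\sigma)^n$ and $J=\lceil\log_2\log_2\Lambda\rceil$. If $\|\delta^{(0)}\|\le1/(8qp)$, then*

$$\|\delta^{(k)}\|\le2\Lambda^JM\sigma^k\|\delta^{(0)}\|\qquad(k\ge0).$$

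*Consequently, for $0<\epsilon<1$,*

$$H(\epsilon)\le\Bigl\lceil\frac{\log(1/\epsilon)+\log M}{\log(1/\sigma)}+c(n,\sigma)\Bigr\rceil,\qquad 
c(n,\sigma)=\frac{\log2+J\log\Lambda}{\log(1/\sigma)} .$$

The proof is in Appendix C. The first term is the count supplied by the linear bound. The overhead $c(n,\sigma)$ is $O(n\log(2n)/(1-\sigma))$ for $\sigma\ge1/2$, however non-normal $T$ is. Any $\sigma\in(\rho,1)$ can be used, and so can $\sigma=\rho>0$ when $T$ is diagonalizable. For symmetric $T$, the dimension-free count in [2] remains better.

## 5 Conclusions

For every stable Jacobian, one Lyapunov equation determines the best guaranteed radius of convergence up to a factor depending on the dimension. We found the exact order of this factor over $\mathbb C$, and its order up to a logarithm over $\mathbb R$. We also obtained two-sided bounds on the entire region and an iteration count that covers defective Jacobians. We do not know whether the logarithms in the real case can be removed. The converse statements concern the worst residual allowed in (1), and a residual with additional structure may have a larger region.

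## Appendix A. Proof of Theorem 1

Replacing $\delta$ by $x=q\delta$, we take $q=1$ in all appendices. We write $\langle a,b\rangle=a^*b$ and $\hat a=a/\|a\|$ for vectors, with $\hat 0=0$. Call a sequence *admissible* if

$$x_{k+1}=Tx_k+w_k,\qquad\|w_k\|\le\|x_k\|^2 .$$

Every orbit of (1) is admissible. Let $\mathcal K$ be the set of points from which all admissible sequences stay in the closed unit ball.

**Lemma 1.** *The set $\mathcal K$ is compact, convex, and invariant under multiplication by scalars of modulus one. If $x\in\mathcal K$ and $\|w\|\le\|x\|^2$, then $Tx+w\in\mathcal K$. Each point outside $\mathcal K$ has an orbit tending to infinity under some $C^\infty$ residual allowed in (1). In particular, $\mathcal S\subset\mathcal K$.*

We measure $\mathcal K$ by the energies

$$W_L=\max_{x\in\mathcal K}\sum_{k=0}^L\|T^kx\|^2\le p .$$

The next lemma handles the possible cancellation between an orbit and its residuals.

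**Lemma 2.** *Fix $L\ge0$ and a point $y\in\mathcal K$ attaining $W_L$. Let $\xi\in\mathbb F^n$ and $h>0$ satisfy $|\langle\xi,x\rangle|\le h$ on $\mathcal K$. Put $y_k=T^ky$ and $\xi_k=(T^{L+1-k})^*\xi$.*

*(i) If $\mathbb F=\mathbb C$, then $\sum_{k=0}^L\|\xi_{k+1}\|\,\|y_k\|^2\le h$.*

*(ii) If $\mathbb F=\mathbb R$, let $\mathcal I=\{0\le k\le L:\|\xi_{k+1}\|\ge1\}$ and $\mu=\sum_{k\in\mathcal I}\|y_k\|^2$. If $\mu\ge W_L/12$, then*

$$\mu\le16h\log(126+2ph).$$

Applying Lemma 2 across time scales gives the central estimate.

**Lemma 3.** *For $\pi_L>0$, put $\lambda_L=\log(en\pi_0/\pi_L)$. Then $\pi_LW_L\le12n$ over $\mathbb C$, and $\pi_LW_L\le Cn\lambda_L^2$ over $\mathbb R$.*

We deduce Theorem 1 in three steps and then prove the lemmas.

**Step 1: The lower bound.** Let $\bar\rho=\sqrt{1-1/p}$ and $\|x\|_P^2=x^*Px$. Then

$$\|Tx\|_P^2=\|x\|_P^2-\|x\|^2\le\bar\rho^2\|x\|_P^2 .$$

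If $0<(1+\bar\rho)\sqrt p\,\|x\|_P\le\theta<1$, it follows that

$$\|x\|_P-\|Tx\|_P=\frac{\|x\|^2}{\|x\|_P+\|Tx\|_P}\ge\frac{\sqrt p\,\|x\|^2}{\theta}.$$

Since $\|w\|_P\le\sqrt p\,\|x\|^2$, an admissible step decreases $\|x\|_P$ by at least $(1/\theta-1)\sqrt p\,\|x\|^2$. The condition therefore persists, and $\sum_k\|x_k\|^2<\infty$. Because $p(1-\bar\rho^2)=1$, a suitable $\theta$ exists whenever $\|x_0\|<1-\bar\rho$. Thus $R\ge1-\bar\rho>1/(2p)$.

**Step 2: The upper bound.** Choose a unit vector $v$ with $v^*Pv=p$. Let $L$ be the largest index with $\sum_{j\ge L}\|T^jv\|^2\ge p/2$. Then $\pi_L\ge p/2$ and $\sum_{j\le L}\|T^jv\|^2>p/2$. Hence $rv\in\mathcal K$, with $r>0$, implies

$$r^2p^2/4\le\pi_LW_L .$$

Also $\pi_0\le np$, so $\lambda_L\le\log(2en^2)$. Lemma 3 gives $r\le\omega_n/p$. Lemma 1 supplies a divergent orbit from $rv$ for every larger $r$.

**Step 3: Tightness.** If $T$ is normal, then $\bar\rho=\rho$, and $\|Tx\|=\rho\|x\|$ on a nonzero invariant subspace. Within this subspace, choose $w_k$ of norm $\|x_k\|^2$ in the direction of $Tx_k$, or in any direction if $Tx_k=0$. The norms obey $a_{k+1}=\rho a_k+a_k^2$ and diverge for $a_0>1-\rho$. By Lemma 1, $R=1-\rho$.

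The last assertion follows from Step 1 when $n=1$. For $n\ge2$, set

$$Te_1=\sqrt n\,e_2,\qquad Te_j=e_{j+1}\quad(1<j<n),\qquad Te_n=0 .$$

Then $p\ge1+n(n-1)\ge3n^2/4$, $T^n=0$, and $\|T^k\|_2\le\sqrt n$. The vectors $T^ie_1$ are orthogonal, and $T$ is a contraction on the invariant subspace $e_1^\perp$. Splitting each residual along $e_1$ and $e_1^\perp$ gives, for $k\ge1$,

$$\|x_k\|\le\|T^kx_0\|+2n\max_{\max(0,k-n)\le j<k}\|x_j\|^2 .$$

If $\|x_0\|\le1/(8n^{3/2})$, induction gives $\|x_k\|\le1/(4n)$. The number $r=\limsup\|x_k\|$ then satisfies $r\le2nr^2\le r/2$, so $r=0$. Therefore $Rp\ge3\sqrt n/32>\sqrt n/11$. ∎

### A.1 Proof of Lemma 1

Write $w_k=\|x_k\|^2u_k$ with $\|u_k\|\le1$. For fixed $(u_k)$, every $x_k$ depends continuously on $x_0$. Thus $\mathcal K$ is closed, and hence compact. Both invariance properties follow from the definition.

For convexity, let $x=tx'+(1-t)x''$ with $x',x''\in\mathcal K$ and $t\in[0,1]$. Any $w$ with $\|w\|\le\|x\|^2$ equals $(t\|x'\|^2+(1-t)\|x''\|^2)u$ for some $\|u\|\le1$. Hence

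$$Tx+w=t(Tx'+\|x'\|^2u)+(1-t)(Tx''+\|x''\|^2u)$$

is again a convex combination of two points of $\mathcal K$. By induction, all admissible sequences from $x$ stay in the unit ball.

Finally, let $x_0\notin\mathcal K$. Take a shortest admissible path from $x_0$ to a point of norm greater than one. Continue it with $\|w_k\|=\|x_k\|^2$ and $\operatorname{Re}\langle Tx_k,w_k\rangle\ge0$, so that $\|x_{k+1}\|\ge\|x_k\|^2$. The points of the resulting sequence are distinct and tend to infinity. Choose smooth functions $0\le\chi_k\le1$ with disjoint, locally finite supports and $\chi_k(x_k)=1$. The residual $\boldsymbol q(x)=\|x\|^2\sum_k\chi_k(x)u_k$ is allowed in (1) and produces this sequence. ∎

### A.2 Proof of Lemma 2

For (i), start from $x_0=zy$ and use the admissible residuals

$$w_k=\langle\hat y_k,x_k\rangle^2\,\hat\xi_{k+1}.$$

Each $x_k$ is a polynomial in $z$ of the form $zy_k+O(z^2)$. Therefore the polynomial

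$$\langle\xi,x_{L+1}\rangle=z\langle\xi_0,y\rangle+\sum_{k=0}^L\langle\xi_{k+1},w_k\rangle$$

has $z^2$-coefficient $\sum_k\|\xi_{k+1}\|\|y_k\|^2$. By Lemma 1, its modulus is at most $h$ on $|z|=1$. Cauchy's estimate proves (i).

For (ii), we replace Cauchy's estimate by an average over a family of maximization problems. Their two quadratic terms of opposite sign are inspired by Lasry–Lions regularization [12].

**Step 1: The potentials.** Set

$$\beta=\frac1{500+8ph},\qquad\ell=\log\Bigl(1+\frac1{4\beta}\Bigr)=\log(126+2ph),\qquad\alpha=\frac1{2\ell}.$$

Then $\beta ph\le1/8$. Since $\beta\log(1+1/(4\beta))$ increases with $\beta$ and $\beta\le1/500$, we also have $96\beta\ell\le1$.

Let $v_k=\alpha y_k$ for $k\in\mathcal I$, and $v_k=0$ otherwise. Starting from $\zeta_{L+1}=0$ and $D_{L+1}=0$, define backwards

$$\zeta_k=T^*\zeta_{k+1}+v_k,\qquad D_k=I+T^*D_{k+1}T .$$

Note that $0\preceq D_k\preceq pI$. For $\tau\in[0,1]$, put

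$$F_k(x,\tau)=\langle\zeta_k,x\rangle+\tau\langle\xi_k,x\rangle+\frac{\langle\xi_k,x\rangle^2}{2h}-\beta x^*D_kx,\qquad 
\Psi_k(\tau)=\max_{x\in\mathcal K}F_k(x,\tau).$$

We have $\langle\zeta_0,y\rangle=\alpha\mu$ and $y^*D_0y=W_L\le12\mu$. Also $\tau u+u^2/(2h)\ge-h/2$ for real $u$. Hence

$$\Psi_0(\tau)\ge\alpha\mu-h/2-12\beta\mu,\qquad\Psi_{L+1}(\tau)\le3h/2. \tag{3}$$

**Step 2: One time step.** Fix $k\le L$. For each $\tau$, choose a maximizer $x=x(\tau)$ of $F_k(\cdot,\tau)$ and put $s=s(\tau)=\tau+\langle\xi_k,x\rangle/h$. Expansion gives

$$\begin{aligned}F_{k+1}(Tx+w,\tau)={}&\Psi_k(\tau)-\langle v_k,x\rangle+\beta\|x\|^2+\langle\zeta_{k+1}+s\xi_{k+1}-2\beta D_{k+1}Tx,\,w\rangle\\&+\Bigl[\frac{\langle\xi_{k+1},w\rangle^2}{2h}-\beta w^*D_{k+1}w\Bigr].\end{aligned}$$

By Lemma 1, the left side is at most $\Psi_{k+1}(\tau)$ whenever $\|w\|\le\|x\|^2$. For $k\notin\mathcal I$, the choice $w=0$ gives $\Psi_k\le\Psi_{k+1}$.

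For $k\in\mathcal I$, define

$$\eta(\tau)=\langle\zeta_{k+1}+s\xi_{k+1}-2\beta D_{k+1}Tx,\ \hat\xi_{k+1}\rangle .$$

Take $w=\pm\|x\|^2\hat\xi_{k+1}$, with the sign of $\eta(\tau)$. The bracket above is nonnegative, because $\|\xi_{k+1}\|\ge1$ and $\beta p\le1/(2h)$. Thus

$$\Psi_k(\tau)-\Psi_{k+1}(\tau)\le\|v_k\|\|x\|-(\beta+|\eta(\tau)|)\|x\|^2\le\frac{\|v_k\|^2}{4(\beta+|\eta(\tau)|)}. \tag{4}$$

**Step 3: The function $\eta$ is rarely small.** Keep $k\in\mathcal I$. Let $\tau'>\tau$, and write $x'=x(\tau')$, $s'=s(\tau')$ and $d=x'-x$. Adding the inequalities $F_k(x',\tau')\ge F_k(x,\tau')$ and $F_k(x,\tau)\ge F_k(x',\tau)$ gives $\langle\xi_k,d\rangle\ge0$. Consequently,

$$s'-s\ge\tau'-\tau,\qquad\langle\xi_k,d\rangle\le h(s'-s).$$

Since $\mathcal K$ is convex, the first-order conditions at the two maximizers give

$$\langle\zeta_k+s\xi_k-2\beta D_kx,d\rangle\le0\le\langle\zeta_k+s'\xi_k-2\beta D_kx',d\rangle .$$

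Subtracting, we obtain $2\beta d^*D_kd\le h(s'-s)^2$. By Cauchy–Schwarz and $T^*D_{k+1}T\preceq D_k$,

$$2\beta|\langle D_{k+1}Td,\hat\xi_{k+1}\rangle|\le2\beta\sqrt{p\,d^*D_kd}\le\sqrt{2\beta ph}\,(s'-s)\le\tfrac12(s'-s).$$

It follows that $\eta(\tau')-\eta(\tau)\ge(\tau'-\tau)/2$. Hence there is $\tau_0\in[0,1]$ with $|\eta(\tau)|\ge|\tau-\tau_0|/2$ for all $\tau$. Integrating (4) yields

$$\int_0^1(\Psi_k-\Psi_{k+1})\,d\tau\le\frac{\|v_k\|^2}{2}\int_0^{1/2}\frac{du}{\beta+u/2}=\ell\alpha^2\|y_k\|^2 .$$

**Step 4: Summation.** Summing over $k$ and using (3), we find

$$(\alpha-\ell\alpha^2-12\beta)\mu\le2h .$$

The coefficient of $\mu$ is $1/(4\ell)-12\beta\ge1/(8\ell)$. Therefore $\mu\le16h\ell$. ∎

### A.3 Proof of Lemma 3

Fix $L$ with $\pi_L>0$. Let $L'\ge L$ be the largest index with $\pi_{L'}\ge\pi_L/2$, and put

$$B=\Bigl(\sum_{j=0}^{L'}(T^j)^*T^j\Bigr)^{1/2}.$$

Let $g$ be uniform on $\{-1,1\}^n$. For $x\in\mathcal K$, we have $|\langle Bg,x\rangle|\le\sqrt{nW_{L'}}$. For $0\le k\le L$, the variable $Z_k=\|(T^{L-k})^*Bg\|^2$ satisfies

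$$\mathbb EZ_k=\sum_{j=L-k}^{L-k+L'}\|T^j\|_F^2\ge\pi_L-\pi_{L'+1}\ge\pi_L/2 .$$

We can write $Z_k=g^\top Gg$ with $G$ real and positive semidefinite. Thus $\mathbb EZ_k^2\le(\operatorname{tr}G)^2+2\|G\|_F^2\le3(\mathbb EZ_k)^2$. The Hölder and Paley–Zygmund inequalities now give

$$\mathbb E\sqrt{Z_k}\ge\sqrt{\pi_L/6},\qquad\mathbb P(Z_k\ge\pi_L/4)\ge1/12. \tag{5}$$

Over $\mathbb C$, apply Lemma 2(i) with $\xi=Bg$ and take expectations. This gives $W_L\sqrt{\pi_L/6}\le\sqrt{nW_{L'}}$, and hence

$$(\pi_LW_L)^2\le12n\,\pi_{L'}W_{L'} .$$

The supremum of $\pi_LW_L$ is finite, so it is at most $12n$.

Over $\mathbb R$, (5) shows that, for some $g$, the indices with $Z_k\ge\pi_L/4$ carry at least one twelfth of $\sum_{k\le L}\|y_k\|^2$. Apply Lemma 2(ii) with

$$\xi=2Bg/\sqrt{\pi_L},\qquad h=2\sqrt{nW_{L'}/\pi_L}.$$

Put $X_L=\pi_LW_L/n$. Then $h\le3n\sqrt{X_{L'}}/\pi_L$. Using $p\le\pi_0$, we obtain

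$$X_L\le576\sqrt{X_{L'}}\,\log\bigl(126+3e^{\lambda_L}\sqrt{X_{L'}}\bigr).$$

Let $Y=\sup_{\pi_L>0}\sqrt{X_L}/\lambda_L$, which is finite. Since $\lambda_L\ge1$ and $\lambda_{L'}\le2\lambda_L$, we have $\sqrt{X_{L'}}\le2Y\lambda_L$. The last logarithm is therefore at most $\lambda_L(2+\log(126+6Y))$. Dividing by $\lambda_L^2$ and taking the supremum gives

$$Y^2\le1152\,Y\bigl(2+\log(126+6Y)\bigr).$$

Thus $Y$ is bounded by an absolute constant. ∎

### A.4 Proof of Corollary 1

Along a solution,

$$\frac d{dt}x^*P_cx\le-\|x\|^2\Bigl(1-2\sqrt{\|P_c\|_2\,x^*P_cx}\Bigr),$$

which gives the classical lower bound.

Solutions with $\|x(0)\|<R_c$ remain in the ball $\|x\|\le\|A\|_2$. Otherwise, continuing with $\dot x=Ax+\|x\|x$ would make the norm increase from then on. Let $x$ lie in this ball and let $\|w\|\le(\tau/2)\|x\|^2$. For $0\le t\le\tau$, the curve

$$z(t)=e^{tA}\bigl(x+(t/\tau)e^{-\tau A}w\bigr)$$

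joins $x$ to $e^{\tau A}x+w$. Uniformly in $x$ and $w$, it satisfies $\|z(t)\|=(1+O(\tau))\|x\|$ and $\|\dot z-Az\|\le(1/2+O(\tau))\|x\|^2$. It is therefore a solution when $\tau$ is small.

Consequently, $R_c$ is at most the radius of the discrete problem with $T=e^{\tau A}$ and $q=\tau/2$. For that problem, $\tau P\to P_c$ as $\tau\to0$. Theorem 1 gives the upper bound. ∎

## Appendix B. Proof of Theorem 2

Define

$$E_k=\max_{L\le k}(L+1)\pi_L,\qquad\gamma_k=\frac{E_k}{k+1}.$$

The sequence $E_k$ is positive, nondecreasing and bounded. Also $\gamma_k\ge\pi_k$, and $\gamma_{k+1}=\max\{E_k/(k+2),\pi_{k+1}\}\le\gamma_k$. We need two consequences of the finite dimension.

**Lemma 4.** *For every matrix $X$ with $n$ rows and every $k\ge0$,*

$$\|T^kX\|_F^2\le\frac{2n}{k+1}\sum_{k/2\le j\le3k/2}\|T^jX\|_F^2,\qquad\sum_{j=0}^k\|T^j\|_2\le12n\sqrt{E_k}.$$

**Step 1: The outer bound.** If $x\in\mathcal S$, then $T^tx\in\mathcal K$ for all $t$. Hence $N(x)^2\le\sup_L\pi_LW_L$, and Lemma 3 settles the complex case.

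In the real case, note that $W_L\le(L+1)W_0$. If $(L+1)\pi_L\le\pi_0$, then $\pi_LW_L\le\pi_0W_0\le Cn\log^2(en)$. Otherwise, use $\pi_L=\operatorname{tr}((T^L)^*PT^L)$ and $T^*PT\preceq(1-1/p)P$ to get

$$1+\frac{L^2}{2p^2}\le e^{L/p}\le\frac{\pi_0}{\pi_L}<L+1 .$$

Thus $L<2p^2$ and $\lambda_L\le\log(3enp^2)$. Lemma 3 again gives the claim.

**Step 2: An induction for the inner bound.** Suppose $N(x_0)\le n^{-3/2}/400$. Put $\theta=32N(x_0)^2$, so that $\sqrt{n^3\theta}\le1/70$. For an admissible sequence, write $b_k=\|x_k\|^2$. We prove by induction on $m$ that

$$b_m\le\frac{n\theta}{E_m},\qquad\sum_{k\le m}b_k\le\frac\theta{\gamma_m}. \tag{6}$$

Assume (6) at all indices below $m$. For $k\le m$, we have $\|x_k\|\le\|T^kx_0\|+f_k+g_k$, where

$$f_k=\sum_{0\le j<k/2}\|T^{k-1-j}\|_2\,b_j,\qquad g_k=\sum_{k/2\le j<k}\|T^{k-1-j}\|_2\,b_j .$$

We bound the three terms separately.

*The linear term.* Choose $L$ attaining $E_m$. Cover $\{0,\dots,m\}$ by at most $2(m+1)/(L+1)$ windows of length $L+1$. This gives the first bound below:

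$$\sum_{k\le m}\|T^kx_0\|^2\le\frac{\theta}{16\gamma_m},\qquad\|T^mx_0\|^2\le\frac{n\theta}{4E_m}. \tag{7}$$

The second follows from Lemma 4 and the first bound at index $2m+1$.

*The early residuals.* Let $\mathcal J_k=\{l\ge0:(k+1)/4\le l+1\le2(k+1)\}$. Lemma 4 and the induction hypothesis give

$$f_k^2\le\frac{4n\theta^2}{(k+1)\gamma_k^2}\sum_{l\in\mathcal J_k}\|T^l\|_F^2 .$$

For $l\in\mathcal J_k$, we have $\pi_l\le4\gamma_k$. Indeed, $\pi_l\le E_k/(l+1)$ if $l\le k$, and $\pi_l\le\pi_k$ otherwise. It follows that the last sum is at most $4\gamma_k$, and that $\gamma_k\ge(\gamma_m+\pi_l)/5$.

For fixed $l$, the sum of $1/(k+1)$ over all $k$ with $l\in\mathcal J_k$ is at most $8$. Therefore

$$f_m^2\le\frac{16n\theta^2}{E_m},\qquad 
\sum_{k\le m}f_k^2\le800n\theta^2\sum_l\frac{\pi_l-\pi_{l+1}}{(\gamma_m+\pi_l)^2}\le\frac{800n\theta^2}{\gamma_m}. \tag{8}$$

The last step compares the sum with $\int_0^\infty(\gamma_m+u)^{-2}du$.

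*The recent residuals.* For $k/2\le j<k$, we have $E_k/2\le E_j\le E_k$ and $k-1-j<j$. Two applications of Lemma 4 yield

$$g_k\le\frac{24n^2\theta}{\sqrt{E_k}},\qquad 
\sum_{k\le m}g_k^2\le24n^2\theta\sum_{j<m}\frac{b_j}{\sqrt{E_j}}\sum_{i<j}\|T^i\|_2\le\frac{288n^3\theta^2}{\gamma_m}. \tag{9}$$

Combining (7)–(9) by the triangle inequality gives

$$\sqrt{b_m}\le\bigl(\tfrac12+28\sqrt{n^3\theta}\bigr)\sqrt{\frac{n\theta}{E_m}},\qquad 
\Bigl(\sum_{k\le m}b_k\Bigr)^{1/2}\le\bigl(\tfrac14+46\sqrt{n^3\theta}\bigr)\sqrt{\frac\theta{\gamma_m}} .$$

Both prefactors are less than one, which proves (6).

**Step 3: Convergence.** Let $E_\infty=\lim E_k$ and $r=\limsup\|x_k\|$. By (6), $r\le\sqrt{n\theta/E_\infty}$. Variation of constants and Lemma 4 give

$$r\le r^2\sum_j\|T^j\|_2\le12\sqrt{n^3\theta}\,r\le r/2 .$$

Hence $r=0$. ∎

### B.1 Proof of Lemma 4

We use Hankel matrices, following the idea behind the peak-gain bound of Boyd and Doyle [13]. The nuclear norm $\|H\|_*$ of a block matrix dominates the sum of the nuclear norms of any blocks lying in distinct block rows and distinct block columns.

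Let $d=\lfloor k/2\rfloor$ and $H=(T^{k-d+i+j}X)_{0\le i,j\le d}$. This matrix factors through $\mathbb F^n$, so its rank is at most $n$. Its antidiagonal blocks equal $T^kX$. Thus

$$(d+1)^2\|T^kX\|_F^2\le\|H\|_*^2\le n\|H\|_F^2\le n(d+1)\sum_{j=k-d}^{k+d}\|T^jX\|_F^2 .$$

Since $d+1\ge(k+1)/2$, the first inequality follows.

For the second, let $H=(T^{i+j})_{0\le i,j\le k}$. Its diagonal and superdiagonal give

$$\sum_{j\le k}\|T^j\|_2\le2\|H\|_*\le2n\|H\|_2 .$$

Group the indices according to $2^a\le i+1<2^{a+1}$. For nonempty groups $a\le b$, the submatrices in positions $(a,b)$ and $(b,a)$ have squared Frobenius norm at most $2^a\pi_{2^b-1}\le2^{a-b}E_k$. Schur's test gives

$$\|H\|_2\le\sqrt{E_k}\sum_{d\in\mathbb Z}2^{-|d|/2}\le6\sqrt{E_k},$$

as required. ∎

## Appendix C. Proof of Theorem 3

**Step 1: Weighted energy.** We use a Bernstein–Walsh argument [14]. Let $\nu_1,\dots,\nu_n$ be the eigenvalues of $T$, so that $|\nu_i|\le\sigma$. For a vector $v$, put

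$$\phi(z)=z(I-zT)^{-1}v=\sum_{k\ge0}z^{k+1}T^kv,\qquad\psi(z)=\prod_{i=1}^n\frac{z-\bar\nu_i}{1-\nu_iz}.$$

The quotient $\phi/\psi$ is a vector polynomial of degree at most $n$ divided by $\prod_i(z-\bar\nu_i)$. It is holomorphic for $|z|>\sigma$, including at infinity. Its mean square on $|z|=s$, where $s=\sigma^{-1/2}$, is therefore at most its mean square on $|z|=1$. The latter equals $v^*Pv$, because $|\psi|=1$ on the unit circle.

On $|z|=s$, each factor of $\psi$ has modulus at most

$$\frac{s-\sigma}{1-\sigma s}=\frac{1+\sqrt\sigma+\sigma}{\sqrt\sigma}\le\frac3{\sqrt\sigma}.$$

Parseval's identity gives $\sum_k\sigma^{-(k+1)}\|T^kv\|^2\le\Lambda p\|v\|^2$. Put $z_j=\sigma^{-2^{-j}}$. Hölder's inequality, applied to this bound and the unweighted one, gives

$$\sum_kz_j^{k+1}\|T^kv\|^2\le\Lambda^{2^{-j}}p\|v\|^2\qquad(j\ge0). \tag{10}$$

**Step 2: A recursion over the weights.** Let $0<r=\|x_0\|\le1/(8p)$, and define

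$$U_j(m)=1+\frac1r\sum_{k<m}z_j^{k+1}\|x_k\|^2 .$$

With the convention $w_{-1}=x_0$, we have $x_k=\sum_{i=0}^kT^{k-i}w_{i-1}$. Minkowski's inequality, (10) and $\sqrt{z_j}=z_{j+1}$ give

$$\sum_{k\le m}z_j^{k+1}\|x_k\|^2\le\Lambda^{2^{-j}}p\Bigl(\sum_{i=0}^mz_{j+1}^i\|w_{i-1}\|\Bigr)^2\le\Lambda^{2^{-j}}p\,r^2U_{j+1}(m)^2 .$$

Hence

$$U_j(m+1)\le1+\tfrac18\Lambda^{2^{-j}}U_{j+1}(m)^2. \tag{11}$$

At $j=J$, we have $\Lambda^{2^{-J}}\le2$ and $U_{J+1}\le U_J$. Induction on $m$ therefore gives $U_J(m)\le2$. Downward induction on $j$ in (11) then gives

$$U_j(m)\le2\Lambda^{(J-j)2^{-j}}\qquad(0\le j\le J,\ m\ge0).$$

Finally,

$$\|x_k\|\le M\sum_{i=0}^k\sigma^{k-i}\|w_{i-1}\|\le M\sigma^krU_0(k)\le2\Lambda^JM\sigma^kr .$$

Taking logarithms gives the bound on $H(\epsilon)$. ∎
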